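\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,upgreek,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\kl}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\gap}{\mathsf{gap}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Approximation guarantees for variational inference\\ on trees and chordal graphs}
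\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured variational inference replaces a posterior by its best approximation with a prescribed graphical structure. For strongly log-concave posteriors, error bounds in terms of the discarded Hessian entries were known for the empty graph and, under a root domination condition, for the star. We prove such a bound for every tree. Its constant is independent of the dimension, depth, and degrees, and is logarithmic in the condition number. For well-conditioned Gaussian posteriors it is tight up to a constant factor on every tree. The bound extends to chordal graphs, and we show that it fails on expanders. For the star, we remove root domination and identify the optimal constant. The same argument halves the constant in the mean-field bound of Lacker, Mukherjee, and Yeung. The proofs combine a triangular transport inequality with a system of self-consistency equations whose approximate solutions need not be log-concave.
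\end{abstract}

\section{Introduction}
Consider a Bayesian model whose latent parameters $z=(z_1,\dots,z_d)$ have posterior density $\pi\propto e^{-V}$ on $\R^d$. When sampling from $\pi$ is too expensive, \emph{variational inference} (VI) works with the closest member of a simpler family \citep{WJ08,BKM17}. In \emph{structured} VI \citep{SJ95}, the family comes from a graph $\cG$ on $[d]=\{1,\dots,d\}$. Let $\cC_\cG$ be the set of probability densities that are products of non-negative functions, each depending only on the coordinates in one clique of $\cG$. The bias of the method is
\[
\gap(\cG,\pi)\coloneqq\inf_{\mu\in\cC_\cG}\kl{\mu}{\pi}\,.
\]
The graph without edges gives mean-field VI. The star with root $1$ and leaves $2,\dots,d$ gives star-structured VI.

A posterior with a $C^2$ potential belongs to $\cC_\cG$ exactly when $\partial_{ij}V=0$ for all distinct non-adjacent vertices $i\not\sim j$. One therefore hopes to control the gap by
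\[
\cD(\mu)\coloneqq\sum_{i<j,\ i\not\sim j}\E_\mu[(\partial_{ij}V)^2]
\qquad\text{or}\qquad
\cD_\infty\coloneqq\sum_{i<j,\ i\not\sim j}\|\partial_{ij}V\|_{L^\infty}^2\,.
\]
This has been done for two graphs. For the empty graph and $\nabla^2V\succeq\alpha I$, \citet[Theorem 1.1]{LMY24} bound the gap by $\cD(\bar\pi)/\alpha^2$, where $\bar\pi$ is the mean-field minimizer. For the star, \citet{SWZCP25} assume that, for positive constants $\ell_V,\ell_V',L_V'$,
\begin{align}
(\nabla^2V)_{-1}&\succeq\ell_VI_{d-1}\,,\tag{\textbf{P1}}\label{P1}\\
\partial_{11}V&\le L_V'/2\,,\tag{\textbf{R}}\label{R}\\
\partial_{11}V-\ell_V^{-1}\bigl\|\textstyle\sum_{j\ge2}(\partial_{1j}V)^2\bigr\|_{L^\infty}&\ge\ell_V'\,.\tag{\textbf{RD}}\label{RD}
\end{align}
Here $(\nabla^2V)_{-1}$ is the Hessian in the leaf variables, and \eqref{RD} is called root domination. Assuming also that the minimizer $\pi^\star$ has a differentiable density, their Theorem 2.9 gives
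\begin{equation}\label{eq:source}
\kl{\pi^\star}{\pi}\le\frac{L_V'}{2\ell_V'\ell_V^2}\,\cD(\pi^\star)\,.
\end{equation}
Their Section 4 leaves the extension to other trees open. We address two questions.
\begin{enumerate}[label=(\alph*)]
\item \textbf{The star.} Is root domination needed, and what is the best constant?
\item \textbf{Other graphs.} Does a dimension-free bound of this kind hold on every tree?
\end{enumerate}

\subsection{Contributions}

\paragraph*{A guarantee on every tree}
Our main result is Theorem~\ref{thm:tree}. Let $\cG$ be any forest. If $\nabla^2V\succeq\alpha I$ and $\partial_{vv}V\le\beta$ at the internal vertices $v$, then
\begin{equation}\label{eq:intro}
\gap(\cG,\pi)\le\frac{4\,(1+\log(\beta/\alpha))}{\alpha^2}\,\cD_\infty\,.
\end{equation}
No domination condition is imposed on the interactions along the edges. On a chordal graph, the same bound holds with the logarithm multiplied by the size of the largest clique. When $\cD_\infty\le\alpha^2/30$, neither $\beta$ nor the clique size is needed, and every minimizer satisfies $\kl{\pi^\star}{\pi}\le4\cD(\pi^\star)/\alpha^2$ (Theorem~\ref{thm:weak}). For a Gaussian posterior with precision matrix at most $\beta I$, the gap on every forest is at least $\cD_\infty/(32\beta^2)$ (Proposition~\ref{prop:gauss}).

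\paragraph*{The optimal constant for the star}
Under strong log-concavity we prove
\[
\kl{\pi^\star}{\pi}\le\frac{1}{2\alpha^2}\,\cD(\pi^\star)\,,
\]
without \eqref{R}, \eqref{RD}, or any regularity assumption on $\pi^\star$. The constant $1/2$ is optimal. The full statement, Theorem~\ref{thm:star}, yields exactly half of \eqref{eq:source} whenever the hypotheses of \eqref{eq:source} hold. It also gives a bound under \eqref{P1} with no convexity in the root variable.

\paragraph*{Going beyond chordal graphs}
Some restriction on the graph is necessary. On $17$-regular expanders we construct Gaussian posteriors with condition number at most $3$ and $\cD_\infty\le2$ whose gap tends to infinity (Theorem~\ref{thm:expander}).

\subsection{Related work}

\paragraph*{Accuracy of variational approximations}
The closest results are those of \citet{LMY24} and \citet{SWZCP25}. Both proofs apply a log-Sobolev inequality for the target, followed by a Poincar\'e inequality for the minimizer or its conditionals. We keep this outline but replace both steps, since we have no Poincar\'e inequality for a minimizer on a general tree. Our self-consistency equations generalize those of \citet{SWZCP25}. In the study of graphical models, \citet{BMMZ24} bound the conditional mutual information of one pair of variables by a multiple of $\E_\pi[(\partial_{ij}V)^2]$. Their result concerns a single missing edge and the opposite direction of the KL divergence. To our knowledge, \eqref{eq:intro} is the first bound of its kind for general trees.

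\paragraph*{Triangular transport and conditioning}
Knothe--Rosenblatt maps were used to prove transport inequalities by \citet{Tal96} and \citet{BKM05}, and to analyze the Gibbs sampler by \citet{ALZ24}. \citet{SBM18} relate their sparsity to Markov properties. Our Proposition~\ref{prop:lsi} runs the transport proof of the log-Sobolev inequality of \citet{CE02} along this map. On Wiener space, the analogous use of adapted gradients appears in \citet{CHL97}. Fixing a few variables to simplify a graphical model is also an established idea; see cutset conditioning \citep{Pearl88}, clamping \citep{WJ14}, and correlation rounding \citep{JKR19}.

\subsection{Notation}
Throughout, $V\in C^2(\R^d)$ is normalized so that $\pi=e^{-V}$, and measures are identified with their densities. We write $\cH(\mu)=\int\log\mu\,\dd\mu$. For $A\subseteq[d]$, the subvectors $z_A$ and $z_{-A}$ collect the coordinates inside and outside $A$, and $\mu_A$ is the law of $Z_A$ when $Z\sim\mu$. The vectors $z_{<k}$ and $z_{\le k}$ are defined similarly. The set $N[k]$ consists of $k$ and its neighbors. Our basic assumption is
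\begin{equation}\tag{\textbf{SLC}}\label{SLC}
\nabla^2V\succeq\alpha I\quad\text{for some }\alpha>0\,.
\end{equation}

A density on $\R^d$ or on a cube is $\alpha$-log-concave if its potential minus $\frac\alpha2|\cdot|^2$ is convex. This property passes to marginals and conditionals. Such a density $\rho$ satisfies the Poincar\'e and Talagrand inequalities \citep{BL76,BL00},
\[
\Var_\rho f\le\alpha^{-1}\,\E_\rho|\nabla f|^2\,,\qquad W_2^2(\mu,\rho)\le2\alpha^{-1}\,\kl{\mu}{\rho}\,.
\]
Finally, the inequality $\int(\sqrt\mu-\sqrt\rho)^2\le\kl{\mu}{\rho}$ and the triangle inequality give, for any densities $\mu,\rho$ and any bounded $f$,
\begin{equation}\label{eq:hellinger}
\bigl|\,\|f\|_{L^2(\mu)}-\|f\|_{L^2(\rho)}\bigr|\le\|f\|_{L^\infty}\sqrt{\kl{\mu}{\rho}}\,.
\end{equation}

\section{A sharp theory for the star graph}\label{sec:star}
The proofs for this section are in Appendix~\ref{app:star}.

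\subsection{An adapted log-Sobolev inequality}
Let $\Omega$ be $\R^d$ or a cube $[-R,R]^d$. Factor a positive density on $\Omega$ as $\mu(z)=\prod_k\mu_k(z_k\mid z_{<k})$, and define its \emph{conditional scores}
\[
b_k\coloneqq-\partial_k\log\mu_k(z_k\mid z_{<k})\,.
\]
We call $\mu$ \emph{regular} if it has a finite second moment, $\log\mu\in L^1(\mu)$, each $\log\mu_k(\cdot\mid z_{<k})$ is locally Lipschitz, and each $b_k$ is in $L^2(\mu)$.

\begin{proposition}[Adapted log-Sobolev inequality]\label{prop:lsi}
Let $\rho\propto e^{-W}$ be $\alpha$-log-concave on $\Omega$, with $W\in C^2(\Omega)$. If $\mu$ is regular, $W\in L^1(\mu)$, and $\nabla W\in L^2(\mu)$, then
\[
\kl{\mu}{\rho}\le\frac1{2\alpha}\sum_{k=1}^d\E_\mu\Bigl[\bigl(b_k-\E_\mu[\partial_kW\mid Z_{\le k}]\bigr)^2\Bigr]\,.
\]
\end{proposition}

The $k$-th term averages out all later coordinates. Moreover, the kernel $\mu_k$ is never differentiated in its conditioning variables, so we need no control on how the law of a child responds to its parent.

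\subsection{Approximation quality without root domination}
In this subsection we adopt the growth condition of \citet{SWZCP25}:
\begin{equation}\label{eq:growth}
\text{for every }c>0\,,\qquad\sup_z|V(z)|\,e^{-c|z|^2}<\infty\,.
\end{equation}
For a product measure, Proposition~\ref{prop:lsi} counts each pair of coordinates once, whereas the usual log-Sobolev inequality counts it twice.

\begin{proposition}[Mean-field guarantee]\label{prop:mf}
Under \eqref{SLC} and \eqref{eq:growth}, the mean-field minimizer satisfies
\[
\kl{\bar\pi}{\pi}\le\frac1{2\alpha^2}\sum_{i<j}\E_{\bar\pi}[(\partial_{ij}V)^2]\,.
\]
\end{proposition}

\begin{theorem}[Approximation guarantee for the star]\label{thm:star}
Let $\cG$ be the star with root $1$, and assume \eqref{P1} and \eqref{eq:growth}.
\begin{enumerate}[label=(\roman*)]
\item With no further assumption,
\[
\gap(\cG,\pi)\le\frac1{2\ell_V^2}\,\Bigl\|\sum_{2\le i<j}(\partial_{ij}V)^2\Bigr\|_{L^\infty}\,.
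\]
\item Assume also \eqref{SLC}, and let $a>0$ satisfy $\nabla^2V\succeq\diag(0,aI_{d-1})$; for instance, $a=\alpha$. Then the unique minimizer satisfies
\[
\kl{\pi^\star}{\pi}\le\frac{1}{2a\ell_V}\sum_{2\le i<j}\E_{\pi^\star}[(\partial_{ij}V)^2]\,.
\]
\item If \eqref{R} and \eqref{RD} hold, then (ii) applies with $a=2\ell_V\ell_V'/L_V'$, and its bound is half of \eqref{eq:source}.
\end{enumerate}
For every $d\ge3$, the constant $1/2$ is optimal in (i), in (ii), and in Proposition~\ref{prop:mf}.
\end{theorem}

Part (i) applies Proposition~\ref{prop:mf} for each value of the root. Part (ii) needs more, because the expectation is taken under the variational law of the root. We compare conditional problems at \emph{different} values of the root, which also shows that this law is log-concave without \eqref{RD}.

\section{Guarantees on trees via self-consistent measures}\label{sec:tree}
A graph is \emph{chordal} exactly when its vertices can be numbered so that
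\[
\pa(k)\coloneqq\{j<k:j\sim k\}
\]
is a clique for every $k$ \citep{Lau96}. In this section $\cG$ is chordal and such a numbering is fixed. The elements of $\pa(k)$ are the \emph{parents} of $k$, and $\fa(k)\coloneqq\pa(k)\cup\{k\}$. A vertex is \emph{internal} if it is a parent of some vertex. In a forest, each vertex has at most one parent. Every density of the form
\begin{equation}\label{eq:factor}
\mu(z)=\prod_{k=1}^d\mu_k(z_k\mid z_{\pa(k)})
\end{equation}
belongs to $\cC_\cG$. The proofs for this section are in Appendix~\ref{app:tree}.

\subsection{Main results}
The counterpart of \eqref{R} is that, for some $\beta\ge\alpha$,
\begin{equation}\tag{\textbf{I}}\label{I}
\partial_{vv}V\le\beta\quad\text{for every internal vertex }v\,.
\end{equation}
Set $w=1$ if $\cG$ is a forest, and otherwise let $w$ be the size of its largest clique. Write $\Delta\coloneqq\cD_\infty/\alpha^2$.

\begin{theorem}[Approximation guarantee for trees and chordal graphs]\label{thm:tree}
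Under \eqref{SLC} and \eqref{I},
\[
\gap(\cG,\pi)\le4\,\Bigl(1+w\log\frac\beta\alpha\Bigr)\,\Delta\,.
\]
\end{theorem}

When the discarded interactions are weak, the upper bound on the curvature can be dropped, and expectations replace the uniform norms.

\begin{theorem}[Weak discarded interactions]\label{thm:weak}
Assume \eqref{SLC}. If $\Delta<1/3$, then
\[
\gap(\cG,\pi)\le\frac{\cD(\pi)}{\alpha^2\,(1-\sqrt{3\Delta})^2}\,.
\]
If $\Delta\le1/30$, then any $\pi^\star\in\cC_\cG$ attaining the gap satisfies $\kl{\pi^\star}{\pi}\le4\cD(\pi^\star)/\alpha^2$.
\end{theorem}

Neither theorem needs \eqref{eq:growth}. We bound the gap by constructing a competitor in $\cC_\cG$, so existence and uniqueness of a minimizer play no role.

\subsection{Self-consistency equations}
Proposition~\ref{prop:lsi} suggests choosing the kernels in \eqref{eq:factor} so that
\[
-\partial_k\log\mu_k(z_k\mid z_{\pa(k)})=\E_\mu[\partial_kV\mid Z_{\fa(k)}=z_{\fa(k)}]\,,\qquad k\in[d]\,.
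\]
For the star, these are the equations of \citet[Theorem 2.4]{SWZCP25} in differentiated form. On other graphs we do not claim that they describe a minimizer. Approximate solutions on a cube $Q=[-R,R]^d$ are enough for our purpose.

\begin{definition}
Let $W\in C^2(Q)$ and $\eta>0$. A density $\mu$ on $Q$ of the form \eqref{eq:factor} is \emph{$\eta$-self-consistent for $W$} if the functions $\log\mu_k(\cdot\mid z_{\pa(k)})$ are uniformly Lipschitz and, almost surely,
\[
\bigl|b_k-\E_\mu[\partial_kW\mid Z_{\fa(k)}]\bigr|\le\eta\,,\qquad k\in[d]\,.
\]
\end{definition}
Such a density is bounded away from $0$ and $\infty$ on $Q$, and it is regular.

\begin{lemma}[Existence]\label{lem:exist}
For every $W\in C^2(Q)$ and $\eta>0$, an $\eta$-self-consistent density exists.
\end{lemma}

\begin{lemma}[A priori bound]\label{lem:apriori}
If $\rho\propto e^{-W}$ is $\alpha$-log-concave on $Q$ and $\mu$ is $\eta$-self-consistent for $W$, then
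\[
\sqrt{2\alpha\,\kl{\mu}{\rho}}\le\Bigl(\sum_{k=1}^d\E_\mu\Var_\mu(\partial_kW\mid Z_{N[k]})\Bigr)^{1/2}+\eta\sqrt d\,.
\]
\end{lemma}

The variance here is conditional on \emph{all} neighbors of $k$, although the score $b_k$ sees only $k$ and its parents. This is where chordality enters, and it is the reason that interactions along the edges do not appear in the bound.

\subsection{Self-bounding and pinning}
A self-consistent density need not be log-concave. We control its variances through its distance from the target.

\begin{lemma}[Transfer of variance]\label{lem:transfer}
Let $\rho$ be a positive, continuous, $\alpha$-log-concave density on $Q$, and let $K=\kl{\mu}{\rho}<\infty$. Let $A\subseteq[d]$, and let $f\in C^1(Q)$ satisfy $|\nabla_{-A}f|\le L$. Then
\begin{align}
\bigl(\alpha\,\E_\mu\Var_\mu(f\mid Z_A)\bigr)^{1/2}&\le L\,(1+\sqrt{2K})\,,\label{eq:transfer1}\\
\bigl(\alpha\,\E_\mu\Var_\mu(f\mid Z_A)\bigr)^{1/2}&\le\bigl(\E_\rho|\nabla_{-A}f|^2\bigr)^{1/2}+L\sqrt{3K}\,.\label{eq:transfer2}
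\end{align}
\end{lemma}

Lemmas~\ref{lem:apriori} and~\ref{lem:transfer} bound the KL divergence in terms of itself. The resulting inequality can be solved when $\Delta$ is small, which gives Theorem~\ref{thm:weak}. To treat large $\Delta$, we first show that smallness is needed only \emph{within} each connected component. For $A\subseteq[d]$, let
\[
\Delta(A)\coloneqq\alpha^{-2}\sum_{i,j\in A,\ i<j,\ i\not\sim j}\|\partial_{ij}V\|_{L^\infty}^2\,.
\]

\begin{proposition}[Small components]\label{prop:components}
Assume \eqref{SLC}, and suppose that $\Delta(P)\le1/8$ for every connected component $P$ of $\cG$. Then for every $\epsilon>0$ there is a bounded, compactly supported density $\mu\in\cC_\cG$ with $\kl{\mu}{\pi}\le4\Delta+\epsilon$.
\end{proposition}

We reach this situation by deleting a few vertices and pinning the corresponding variables near a fixed value.

\begin{lemma}[Cutting]\label{lem:cut}
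For every $\theta>0$ there is a set $S$ of internal vertices with $|S|\le w\Delta/\theta$ such that every component $P$ of $\cG-S$ has $\Delta(P)\le\theta$.
\end{lemma}

\begin{lemma}[Pinning]\label{lem:pin}
Assume \eqref{SLC} and \eqref{I}. Let $S$ be a set of internal vertices, and let $s$ be the mode of $\pi_S$. For every bounded, compactly supported density $\nu$ in the variables $z_{-S}$,
\[
\kl{\cN(s,\beta^{-1}I)\otimes\nu}{\pi}\le\kl{\nu}{\pi(\cdot\mid z_S=s)}+\frac{|S|}2\log\frac\beta\alpha\,.
\]
\end{lemma}

\subsection{Examples}

\subsubsection{Gaussian posteriors}
For Gaussian targets, Theorem~\ref{thm:tree} determines the gap up to a factor that depends only on the condition number. The lower bound covers all of $\cC_\cG$, including its non-Gaussian members.

\begin{proposition}\label{prop:gauss}
Let $\pi=\cN(m,\Lambda^{-1})$ with $\alpha I\preceq\Lambda\preceq\beta I$. For every forest $\cG$,
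\[
\frac1{32\beta^2}\sum_{i<j,\ i\not\sim j}\Lambda_{ij}^2\le\gap(\cG,\pi)\le\frac{4\,(1+\log(\beta/\alpha))}{\alpha^2}\sum_{i<j,\ i\not\sim j}\Lambda_{ij}^2\,.
\]
\end{proposition}

\subsubsection{Bayesian regression with structured priors}
Let $X$ be a design matrix with rows $X_m^\top$, let $\sigma>0$, and suppose that $A=X^\top X/\sigma^2\succeq a_0I$ with $a_0>0$. All potentials below are $C^2$.

\paragraph*{Location-family prior}
Consider a generalized linear model with coefficients $\theta\in\R^p$, a common location $\vartheta$, and potential
\[
V(\vartheta,\theta)=\mathsf g(\vartheta)+\frac1{\sigma^2}\sum_m\bigl(\psi(X_m^\top\theta)-y_mX_m^\top\theta\bigr)+\sum_{j=1}^p\varrho(\theta_j-\vartheta)+\text{const}\,.
\]
Suppose that $\psi''\ge b>0$, that $\varrho$ is convex, and that the posterior is proper and satisfies \eqref{eq:growth}. Then \eqref{P1} holds with $\ell_V=a_0b$. For the star rooted at $\vartheta$, Theorem~\ref{thm:star}(i) gives
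\[
\gap(\cG,\pi)\le\frac1{2a_0^2b^2}\,\Bigl\|\sum_{i<j}\mathcal A_{ij}^2\Bigr\|_{L^\infty}\,,\qquad\mathcal A(\theta)\coloneqq\frac1{\sigma^2}\sum_m\psi''(X_m^\top\theta)\,X_mX_m^\top\,.
\]
The bound does not involve the hyperprior. By comparison, \citet[Theorem 2.12]{SWZCP25} require $\inf\mathsf g''>p\,\|\varrho''\|_{L^\infty}^2/(a_0b)$ and an upper bound on $\mathsf g''$.

\paragraph*{Smoothing prior on a tree}
Let $\cG$ be a tree, such as a time axis or a hierarchy of groups, and let
\[
V(\theta)=\frac{|y-X\theta|^2}{2\sigma^2}+\sum_{i<j,\ i\sim j}\varrho(\theta_i-\theta_j)+\text{const}\,,\qquad0\le\varrho''\le\tau\,.
\]
Theorem~\ref{thm:tree} gives
\[
\gap(\cG,\pi)\le\frac4{a_0^2}\,\Bigl(1+\log\frac{\max_v(A_{vv}+\tau\deg v)}{a_0}\Bigr)\sum_{i<j,\ i\not\sim j}A_{ij}^2\,.
\]
The strength $\tau$ of the prior enters only through the logarithm.

\section{Going beyond chordal graphs}\label{sec:beyond}
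No version of Theorem~\ref{thm:tree} holds on all graphs, even if the constant may depend arbitrarily on the maximum degree and the condition number.

\begin{theorem}[Failure on expanders]\label{thm:expander}
There are $17$-regular bipartite graphs $\cG_n$ and Gaussian densities $\pi_n$, with precision matrices between $\frac12I$ and $\frac32I$, such that $\cD_\infty\le2$ for all $n$ and $\gap(\cG_n,\pi_n)\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:beyond}. The discarded entries are individually tiny, but together they stabilize the average of all coordinates. A density in $\cC_{\cG_n}$ cannot reproduce this effect at bounded cost.

Several questions remain open. We do not know whether the factor $w\log(\beta/\alpha)$ in Theorem~\ref{thm:tree} is necessary. Nor do we know whether $\cD_\infty$ can be replaced there by an expectation when $\Delta$ is large. Theorem~\ref{thm:star} makes both improvements for the star. Finally, our competitor comes from Brouwer's fixed-point theorem, so the proof does not give an efficient algorithm.

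\begin{thebibliography}{99}\small
\bibitem[Ascolani et~al.(2024)]{ALZ24} F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
\bibitem[Baptista et~al.(2024)]{BMMZ24} R.~Baptista, Y.~Marzouk, R.~E. Morrison, and O.~Zahm. Learning non-Gaussian graphical models via Hessian scores and triangular transport. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2101.03093.
\bibitem[Blei et~al.(2017)]{BKM17} D.~M. Blei, A.~Kucukelbir, and J.~D. McAuliffe. Variational inference: a review for statisticians. \emph{J. Amer. Statist. Assoc.}, 112, 2017.
\bibitem[Bobkov and Ledoux(2000)]{BL00} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.
\bibitem[Bogachev et~al.(2005)]{BKM05} V.~I. Bogachev, A.~V. Kolesnikov, and K.~V. Medvedev. Triangular transformations of measures. \emph{Sb. Math.}, 196, 2005.
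\bibitem[Brascamp and Lieb(1976)]{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Capitaine et~al.(1997)]{CHL97} M.~Capitaine, E.~P. Hsu, and M.~Ledoux. Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. \emph{Electron. Commun. Probab.}, 2, 1997.
\bibitem[Cordero-Erausquin(2002)]{CE02} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161, 2002.
\bibitem[Cordero-Erausquin and Klartag(2015)]{CK15} D.~Cordero-Erausquin and B.~Klartag. Moment measures. \emph{J. Funct. Anal.}, 268, 2015.
\bibitem[Jain et~al.(2019)]{JKR19} V.~Jain, F.~Koehler, and A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{STOC}, 2019.
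\bibitem[Lacker et~al.(2024)]{LMY24} D.~Lacker, S.~Mukherjee, and L.~C. Yeung. Mean field approximations via log-concavity. \emph{Int. Math. Res. Not.}, 2024. arXiv:2206.01260.
\bibitem[Lauritzen(1996)]{Lau96} S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem[Marcus et~al.(2015)]{MSS15} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182, 2015.
\bibitem[Pearl(1988)]{Pearl88} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem[Saul and Jordan(1995)]{SJ95} L.~K. Saul and M.~I. Jordan. Exploiting tractable substructures in intractable networks. In \emph{NeurIPS}, 1995.
\bibitem[Sheng et~al.(2025)]{SWZCP25} S.~Sheng, B.~Wu, B.~Zhu, S.~Chewi, and A.-A. Pooladian. Theory and computation for structured variational inference. arXiv:2511.09897, 2025.
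\bibitem[Spantini et~al.(2018)]{SBM18} A.~Spantini, D.~Bigoni, and Y.~Marzouk. Inference via low-dimensional couplings. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem[Talagrand(1996)]{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem[Wainwright and Jordan(2008)]{WJ08} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 1, 2008.
\bibitem[Weller and Jebara(2014)]{WJ14} A.~Weller and T.~Jebara. Clamping variables and approximate inference. In \emph{NeurIPS}, 2014.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:star}}\label{app:star}
The Knothe--Rosenblatt map $T$ from $\mu$ to $\nu$ is defined recursively: $z_k\mapsto T_k(z_{\le k})$ is the increasing map that sends $\mu_k(\cdot\mid z_{<k})$ to $\nu_k(\cdot\mid T_{<k}(z_{<k}))$. It pushes $\mu$ forward to $\nu$. We write $\delta_k=T_k-z_k$, which is a function of $z_{\le k}$.

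\begin{lemma}\label{lem:entropy}
Let $\mu$ be regular, and let $\nu$ be a positive, continuous, strongly log-concave density on $\Omega$. Then $\delta_k\in L^2(\mu)$ and
\[
\cH(\nu)\ge\cH(\mu)-\sum_k\E_\mu[b_k\delta_k]\,.
\]
\end{lemma}

\begin{proof}
Both measures have finite second moments, so $\delta_k\in L^2(\mu)$. Their one-dimensional conditional densities are positive and continuous. Hence $T_k$ is $C^1$ in $z_k$, and $\mu_k(z_k\mid z_{<k})=\nu_k(T_k\mid T_{<k})\,\partial_kT_k$. Taking logarithms and using $\log t\le t-1$,
\[
\cH(\mu)-\cH(\nu)=\E_\mu\sum_k\log\partial_kT_k\le\sum_k\E_\mu[\partial_k\delta_k]\,.
\]
For almost every $z_{<k}$, the function $z_k\mapsto\delta_k\mu_k$ is locally Lipschitz and integrable, with derivative $(\partial_k\delta_k-b_k\delta_k)\mu_k$. On the cube it vanishes at $\pm R$, since $T_k$ fixes the endpoints. On the line it tends to zero along some sequences going to $\pm\infty$. Since $\partial_k\delta_k\ge-1$ and $b_k\delta_k\in L^1(\mu)$, we may integrate and pass to the limit. This gives $\E_\mu[\partial_k\delta_k]=\E_\mu[b_k\delta_k]$.
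\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lsi}]
Normalize $W$ so that $\rho=e^{-W}$, and let $T$ send $\mu$ to $\rho$. Strong convexity and Lemma~\ref{lem:entropy} give
\[
0=\E_\mu[W\circ T]+\cH(\rho)\ge\kl{\mu}{\rho}+\sum_k\E_\mu\Bigl[(\partial_kW-b_k)\,\delta_k+\frac\alpha2\,\delta_k^2\Bigr]\,.
\]
Because $\delta_k$ depends only on $z_{\le k}$, we may replace $\partial_kW$ by $\E_\mu[\partial_kW\mid Z_{\le k}]$. Conclude with $u\delta+\alpha\delta^2/2\ge-u^2/(2\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mf}]
By \citet[Theorem 1.1]{LMY24}, under \eqref{SLC} and \eqref{eq:growth} there is a unique minimizer $\bar\pi$ among product measures. It is $\alpha$-log-concave, and $\bar\pi_k(z_k)\propto\exp(-\E_{\bar\pi}[V\mid Z_k=z_k])$.

Convexity gives $|\nabla V(z)|\le2\sup_{|z'-z|\le1}|V(z')|$, so $|\nabla V|$ also satisfies \eqref{eq:growth}. Since $\bar\pi$ has sub-Gaussian tails, $V$ and $\nabla V$ lie in $L^2(\bar\pi)$, and we may differentiate under the integral. Thus $\bar\pi$ is regular, with $b_k=\E_{\bar\pi}[\partial_kV\mid Z_k]$. By independence of the coordinates,
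\[
\xi_k\coloneqq\E_{\bar\pi}[\partial_kV\mid Z_{\le k}]-b_k=\E_{\bar\pi}\bigl[\partial_kV-\E_{\bar\pi}[\partial_kV\mid Z_{\ge k}]\bigm|Z_{\le k}\bigr]\,.
\]
Jensen's inequality and the Poincar\'e inequality in the variables $z_{<k}$ yield
\begin{equation}\label{eq:xi}
\E_{\bar\pi}[\xi_k^2]\le\E_{\bar\pi}\Var_{\bar\pi}(\partial_kV\mid Z_{\ge k})\le\frac1\alpha\sum_{j<k}\E_{\bar\pi}[(\partial_{jk}V)^2]\,.
\end{equation}
Now apply Proposition~\ref{prop:lsi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Write $z=(x,y)$, where $x=z_1$ and $y=(y_2,\dots,y_d)$. Let $q_x$ be the mean-field minimizer for the $\ell_V$-log-concave density $\pi(\cdot\mid x)$. Set
\[
h(x)=\kl{q_x}{\pi(\cdot\mid x)}\,,\qquad s(x)=\sum_{2\le i<j}\E_{q_x}[\partial_{ij}V(x,Y)^2]\,.
\]
We use two results of \citet[Proposition 2.1 and Theorem 2.2]{SWZCP25}. First,
\[
\gap(\cG,\pi)=\inf_p\Bigl\{\kl{p}{\pi_1}+\int h\,\dd p\Bigr\}\,,
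\]
where $p$ ranges over probability measures on $\R$. Second, under \eqref{SLC} the unique minimizer is $\pi^\star=p^\star(\dd x)\,q_x(\dd y)$ with $p^\star\propto e^{-h}\pi_1$.

\emph{Part (i).} Proposition~\ref{prop:mf} gives $h(x)\le s(x)/(2\ell_V^2)$. Take $p=\pi_1$.

\emph{Part (ii).} Define $F(x,\nu)=\int V(x,y)\,\nu(\dd y)+\cH(\nu)$ and
\[
\Phi(x)=F(x,q_x)\,,\qquad\Psi(x)=F(x,\pi(\cdot\mid x))=-\log\pi_1(x)\,,\qquad g(x)=\E_{q_x}[\partial_1V(x,Y)]\,.
\]
These are finite by the growth bounds on $V$ and $\nabla V$, and $h=\Phi-\Psi$.

Fix $x,x'$, and let $\nu$ be either $q_{x'}$ or $\pi(\cdot\mid x')$. Let $y\mapsto y+\delta(y)$ be the Knothe--Rosenblatt map from $q_x$ to $\nu$. The assumption on $\nabla^2V$ gives
\[
V(x',y+\delta)\ge V(x,y)+\partial_1V(x,y)\,(x'-x)+\langle\nabla_yV(x,y),\delta\rangle+\frac a2\,|\delta|^2\,.
\]
Let $\xi_2,\dots,\xi_d$ be defined as in the preceding proof, for $q_x$ and $V(x,\cdot)$. Integrating against $q_x$ and applying Lemma~\ref{lem:entropy},
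\begin{equation}\label{eq:tangent}
F(x',\nu)\ge\Phi(x)+g(x)\,(x'-x)+\sum_{k\ge2}\E_{q_x}\Bigl[\xi_k\delta_k+\frac a2\,\delta_k^2\Bigr]\,.
\end{equation}
If $\nu=q_{x'}$, both measures are products and $\delta_k$ depends only on $y_k$. Since $\E_{q_x}[\xi_k\mid Y_k]=0$, we get $\Phi(x')\ge\Phi(x)+g(x)(x'-x)$. Hence $\Phi$ is convex and $\Phi'=g$ almost everywhere. If $\nu=\pi(\cdot\mid x')$, then \eqref{eq:xi} and \eqref{eq:tangent} give
\begin{equation}\label{eq:cross}
\Psi(x')\ge\Phi(x)+g(x)\,(x'-x)-\frac{s(x)}{2a\ell_V}\,.
\end{equation}

We finish with a one-dimensional transport argument, in the spirit of the tangent form of Pr\'ekopa's inequality in \citet{CK15}. Write $p^\star=e^{K-\Phi}$ for a constant $K$. The chain rule gives
\[
\kl{\pi^\star}{\pi}=\E_{p^\star}[K-\Phi+\Psi]+\E_{p^\star}[h]=K\,.
\]
Let $t$ be the increasing map from $p^\star$ to $\pi_1$. Both densities are positive and continuous, so $t$ is $C^1$ and $p^\star(x)=\pi_1(t(x))\,t'(x)$. By \eqref{eq:cross} with $x'=t(x)$, for almost every $x$,
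\[
K=\Phi(x)-\Psi(t(x))+\log t'(x)\le\frac{s(x)}{2a\ell_V}-\Phi'(x)\,(t(x)-x)+t'(x)-1\,.
\]
With $u(x)=(t(x)-x)\,p^\star(x)$, this reads $Kp^\star\le s\,p^\star/(2a\ell_V)+u'$. The function $u$ is locally Lipschitz. It is integrable because $p^\star$ and $\pi_1$ have finite first moments. Integrate between points tending to $\pm\infty$ along which $u\to0$. We obtain $K\le\E_{p^\star}[s]/(2a\ell_V)$, which is (ii).

\emph{Part (iii).} Let $B^2=\|\sum_{j\ge2}(\partial_{1j}V)^2\|_{L^\infty}$ and $c=\ell_V'+B^2/\ell_V$. By \eqref{RD} and \eqref{R}, $c\le\partial_{11}V\le L_V'/2$. The quadratic form of $\nabla^2V$ at a vector $(x,y)$ is at least
\[
cx^2-2B\,|x|\,|y|+\ell_V|y|^2\,.
\]
This form in $(|x|,|y|)$ has determinant $\ell_V\ell_V'>0$, so \eqref{SLC} holds. Its minimum over $x$ is $(\ell_V\ell_V'/c)|y|^2\ge(2\ell_V\ell_V'/L_V')|y|^2$.

\emph{Optimality.} Let $\pi$ be Gaussian with precision $I+\epsilon(e_2e_3^\top+e_3e_2^\top)$, where $0<\epsilon<1$. We may take $\alpha=a=\ell_V=1-\epsilon$, and all three upper bounds equal $\epsilon^2/(2(1-\epsilon)^2)$. The mean-field minimizer for a Gaussian keeps its mean and the diagonal of its precision matrix \citep[Section 1.3.1]{LMY24}. So both the mean-field gap and the star gap equal $-\frac12\log(1-\epsilon^2)\ge\epsilon^2/2$. Let $\epsilon\to0$.
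\end{proof}

\section{Proofs from Section~\ref{sec:tree}}\label{app:tree}
We may assume $\Delta<\infty$. Write $J_{ij}=\|\partial_{ij}V\|_{L^\infty}$ for distinct non-adjacent $i,j$. Induced subgraphs carry the inherited numbering, in which parent sets are still cliques. Let $\de(k)$ be the set of vertices that can be reached from $k$ by a path with increasing labels, including $k$ itself.

\begin{lemma}\label{lem:graph}
If $c\in\de(k)$, then $\pa(c)\subseteq\de(k)\cup\pa(k)$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item All neighbors of $\de(k)$ outside $\de(k)$ lie in $\pa(k)$. The components of $\cG$ are the sets $\de(k)$ with $\pa(k)=\emptyset$.
\item If $\mu$ has the form \eqref{eq:factor} and $g$ is a bounded function of $z_{N[k]}$, then $\E_\mu[g\mid Z_{\le k}]$ is a function of $Z_{\fa(k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $c$; the case $c=k$ is trivial. Any other $c\in\de(k)$ has a parent $c'\in\de(k)$. Every other parent $j$ of $c$ is adjacent to $c'$. If $j>c'$, then $j\in\de(k)$. If $j<c'$, then $j\in\pa(c')\subseteq\de(k)\cup\pa(k)$.

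For (i), note also that later neighbors of a vertex of $\de(k)$ are in $\de(k)$, that $\de(k)$ is connected, and that every vertex lies in $\de(k)$ for some $k$ without parents.

For (ii), given $Z_{\le k}$, generate the later coordinates in order, each from its parents and an independent uniform variable. By the first claim, $Z_{\de(k)}$ is a function of $Z_{\fa(k)}$ and these uniform variables. Finally, $N[k]\subseteq\de(k)\cup\pa(k)$.
\end{proof}

\subsection{Self-consistent densities}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $M$ bound both $|\nabla W|$ and the operator norm of $\nabla^2W$ on $Q$. Partition $[-R,R]$ into intervals of length $h$, and call a product of such intervals a \emph{cell}. Consider tuples $b=(b_k)_{k\in[d]}$ of functions $b_k:[-R,R]^{\fa(k)}\to[-M,M]$ that are constant on cells. These tuples form a finite-dimensional cube. Define $\mu^b$ by \eqref{eq:factor}, with kernels
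\[
\mu^b_k(z_k\mid z_{\pa(k)})\propto\exp\Bigl(-\int_{-R}^{z_k}b_k(t,z_{\pa(k)})\,\dd t\Bigr)\,.
\]
Let $\Gamma(b)_k$ take the value $\E_{\mu^b}[\partial_kW\mid Z_{\fa(k)}\in C]$ on the cell $C$. Every cell has positive probability, so $\Gamma$ is a continuous map of the cube to itself. By Brouwer's theorem it has a fixed point $b$. Put $\mu=\mu^b$.

Fix $k$, let $u,u'$ be values of $z_{\fa(k)}$ in the same cell, and let $y$ denote the other coordinates. Each kernel depends on its conditioning variables only through their cell, and its logarithm is $M$-Lipschitz in its own variable. Therefore $|\log\mu(u,y)-\log\mu(u',y)|\le dMh$. It follows that the ratio $\mu(y\mid u)/\mu(y\mid u')$ lies in $[e^{-2dMh},e^{2dMh}]$. Hence the oscillation of $u\mapsto\E_\mu[\partial_kW\mid Z_{\fa(k)}=u]$ on a cell is at most
\[
M\sqrt d\,h+M\,(e^{2dMh}-1)\,.
\]
On each cell, $b_k$ is an average of this function. So $\mu$ is $\eta$-self-consistent when $h$ is small.
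\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
All expectations and norms are under $\mu$. Put
\[
f_k=\E[\partial_kW\mid Z_{\le k}]\,,\qquad g_k=\E[\partial_kW\mid Z_{N[k]}]\,.
\]
The best $L^2$ approximation of $f_k$ by a function of $Z_{\fa(k)}$ is $\E[\partial_kW\mid Z_{\fa(k)}]$. By Lemma~\ref{lem:graph}(ii), $\E[g_k\mid Z_{\le k}]$ is another function of $Z_{\fa(k)}$. Therefore
\[
\|f_k-b_k\|_{L^2}\le\eta+\bigl\|\E[\partial_kW-g_k\mid Z_{\le k}]\bigr\|_{L^2}\le\eta+\|\partial_kW-g_k\|_{L^2}\,.
\]
The square of the last norm is $\E\Var(\partial_kW\mid Z_{N[k]})$. Apply Proposition~\ref{prop:lsi} and the triangle inequality in $\R^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\tilde f=f-\E_\rho[f\mid Z_A]$ and $\sigma(z_A)^2=\Var_\rho(f\mid Z_A=z_A)$. The Poincar\'e inequality for $\rho(\cdot\mid z_A)$ gives
\begin{equation}\label{eq:sigma}
\alpha\,\sigma(z_A)^2\le\E_\rho\bigl[|\nabla_{-A}f|^2\bigm|Z_A=z_A\bigr]\le L^2\,.
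\end{equation}
For fixed $z_A$, the function $\tilde f$ is $L$-Lipschitz in $z_{-A}$. Using an optimal coupling of the two conditional laws,
\[
\|\tilde f\|_{L^2(\mu(\cdot\mid z_A))}\le\sigma(z_A)+L\,W_2\bigl(\mu(\cdot\mid z_A),\rho(\cdot\mid z_A)\bigr)\,.
\]
By the chain rule, $K=K_1+K_2$, where $K_1=\kl{\mu_A}{\rho_A}$ and $K_2$ is the $\mu_A$-average of the conditional divergences. Take $L^2(\mu_A)$ norms and apply Talagrand's inequality:
\[
\bigl(\E_\mu\Var_\mu(f\mid Z_A)\bigr)^{1/2}\le\|\tilde f\|_{L^2(\mu)}\le\|\sigma\|_{L^2(\mu_A)}+L\sqrt{2K_2/\alpha}\,.
\]
The bound $\sigma\le L/\sqrt\alpha$ gives \eqref{eq:transfer1}. For \eqref{eq:transfer2}, use \eqref{eq:hellinger} and \eqref{eq:sigma} to get
\[
\sqrt\alpha\,\|\sigma\|_{L^2(\mu_A)}\le\bigl(\E_\rho|\nabla_{-A}f|^2\bigr)^{1/2}+L\sqrt{K_1}\,,
\]
and note that $\sqrt{K_1}+\sqrt{2K_2}\le\sqrt{3K}$.
\end{proof}

\subsection{The approximation guarantees}
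Let $\pi^Q$ be $\pi$ conditioned on $Q=[-R,R]^d$. It is $\alpha$-log-concave, and for $\mu$ supported on $Q$,
\begin{equation}\label{eq:box}
\kl{\mu}{\pi}=\kl{\mu}{\pi^Q}-\log\pi(Q)\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $\mu$ be $\eta$-self-consistent for $V$ on $Q$, and let $K=\kl{\mu}{\pi^Q}$, which is finite. For each $k$, apply \eqref{eq:transfer2} with $f=\partial_kV$, $A=N[k]$, and $L^2=L_k^2\coloneqq\sum_{j\notin N[k]}J_{jk}^2$. We have
\[
\sum_kL_k^2=2\alpha^2\Delta\,,\qquad\sum_k\E_{\pi^Q}|\nabla_{-N[k]}\partial_kV|^2=2\cD(\pi^Q)\,.
\]
Lemma~\ref{lem:apriori} and the triangle inequality in $\R^d$ then give
\[
\sqrt{2\alpha K}\le\sqrt{2\cD(\pi^Q)/\alpha}+\sqrt{6\alpha\Delta K}+\eta\sqrt d\,.
\]
Equivalently,
\[
(1-\sqrt{3\Delta})\sqrt K\le\alpha^{-1}\sqrt{\cD(\pi^Q)}+\eta\sqrt{d/(2\alpha)}\,.
\]
Use \eqref{eq:box} and $\cD(\pi^Q)\le\cD(\pi)/\pi(Q)$. Letting $\eta\to0$ and then $R\to\infty$ proves the first claim.

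Now let $\pi^\star$ attain the gap, with value $K^\star$. Apply \eqref{eq:hellinger} to the function $(\sum_{i<j,\,i\not\sim j}(\partial_{ij}V)^2)^{1/2}$, which is bounded by $\alpha\sqrt\Delta$. Together with the first claim, this gives
\[
(1-\sqrt{3\Delta})\sqrt{K^\star}\le\alpha^{-1}\sqrt{\cD(\pi)}\le\alpha^{-1}\sqrt{\cD(\pi^\star)}+\sqrt{\Delta K^\star}\,.
\]
If $\Delta\le1/30$, then $(1+\sqrt3)\sqrt\Delta\le1/2$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:components}]
Let $\mu$ be $\eta$-self-consistent for $V$ on $Q$. By \eqref{eq:factor}, it is the product of its marginals $\mu_P$ over the components $P$.

\emph{Step 1: each factor is close to a log-concave density.} On $[-R,R]^P$, define
\[
W_P(z_P)=\int V(z_P,z_{-P})\,\mu_{-P}(\dd z_{-P})\,,\qquad\rho^P\propto e^{-W_P}\,.
\]
The potential $W_P$ is $C^2$, satisfies $\nabla^2W_P\succeq\alpha I$, and has $|\partial_{ij}W_P|\le J_{ij}$ for distinct non-adjacent $i,j\in P$. For $k\in P$, independence of the blocks gives
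\[
\E_\mu[\partial_kV\mid Z_{\fa(k)}]=\E_{\mu_P}[\partial_kW_P\mid Z_{\fa(k)}]\,.
\]
Thus $\mu_P$ is $\eta$-self-consistent for $W_P$ on the subgraph induced by $P$. Put $x_P=(2\kl{\mu_P}{\rho^P})^{1/2}<\infty$. By assumption,
\[
\sum_{k\in P}\ \sum_{j\in P\setminus N[k]}J_{jk}^2=2\alpha^2\Delta(P)\le\alpha^2/4\,.
\]
Lemma~\ref{lem:apriori} and \eqref{eq:transfer1} therefore give $x_P\le\frac12(1+x_P)+\eta\sqrt{d/\alpha}$, that is,
\[
1+x_P\le\lambda\coloneqq2+2\eta\sqrt{d/\alpha}\,.
\]

\emph{Step 2: tensorization.} Fix $k$. The blocks $Z_P$ remain independent given $Z_{N[k]}$, so the Efron--Stein inequality gives
\[
\E_\mu\Var_\mu(\partial_kV\mid Z_{N[k]})\le\sum_P\E_\mu\Var_\mu(\partial_kV\mid Z_{N[k]\cap P},Z_{-P})\,.
\]
For each $P$ and each fixed $z_{-P}$, apply \eqref{eq:transfer1} to $\mu_P$, $\rho^P$, the set $N[k]\cap P$, and the function $\partial_kV(\cdot,z_{-P})$. The term indexed by $P$ is then at most $\lambda^2\alpha^{-1}\sum_{j\in P\setminus N[k]}J_{jk}^2$. Summing over $P$ and $k$,
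\[
\sum_k\E_\mu\Var_\mu(\partial_kV\mid Z_{N[k]})\le2\alpha\lambda^2\Delta\,.
\]
Lemma~\ref{lem:apriori} on the whole graph now yields $\kl{\mu}{\pi^Q}^{1/2}\le\lambda\sqrt\Delta+\eta\sqrt{d/(2\alpha)}$. By \eqref{eq:box}, it suffices to take $R$ large and $\eta$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We use induction on the number of vertices, with $w$ fixed. If $\Delta(\de(k))\le\theta$ for all $k$, then $S=\emptyset$ works by Lemma~\ref{lem:graph}(i).

Otherwise, let $v$ be the largest index with $\Delta(\de(v))>\theta$. Then $\de(v)\ne\{v\}$, so $v$ is internal. Put $S_0=\{v\}$ if the graph is a forest, and $S_0=\fa(v)$ otherwise. In both cases $S_0$ consists of at most $w$ internal vertices. Let $U$ be the complement of $\de(v)\cup S_0$.

No edge joins $\de(v)\setminus\{v\}$ to $U$. When $S_0=\fa(v)$, this is Lemma~\ref{lem:graph}(i). In a forest, it holds because the unique parent of each vertex of $\de(v)\setminus\{v\}$ lies in $\de(v)$.

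Apply Lemma~\ref{lem:graph}(i) to the subgraph induced by $\de(v)\setminus\{v\}$. Each of its components $P$ is contained in $\de(c)$ for some $c>v$, so $\Delta(P)\le\theta$ by the choice of $v$. Since $U$ is disjoint from $\de(v)$, we have $\Delta(U)\le\Delta-\theta$. The induction hypothesis gives a suitable set $S_1\subseteq U$ with $|S_1|\le w(\Delta-\theta)/\theta$, and its vertices are also internal in $\cG$. Take $S=S_0\cup S_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
For $v\in S$, assumption \eqref{I} gives $V(z+te_v)\le V(z)+t\,\partial_vV(z)+\beta t^2/2$. Averaging over $t\sim\cN(0,\beta^{-1})$ thus increases $V$ by at most $1/2$ at every point. Since $V$ is bounded below, we may do this one coordinate at a time. For $\mu=\cN(s,\beta^{-1}I)\otimes\nu$ we obtain
\[
\E_\mu V\le\E_\nu V(s,\cdot)+\frac{|S|}2\,,\qquad\cH(\mu)=\cH(\nu)+\frac{|S|}2\log\frac\beta{2\uppi e}\,.
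\]
Adding these and using $\pi(\cdot\mid z_S=s)=e^{-V(s,\cdot)}/\pi_S(s)$,
\[
\kl{\mu}{\pi}\le\kl{\nu}{\pi(\cdot\mid z_S=s)}-\log\pi_S(s)+\frac{|S|}2\log\frac\beta{2\uppi}\,.
\]
The marginal $\pi_S$ is $\alpha$-log-concave with mode $s$, so $\pi_S(u)\le\pi_S(s)\,e^{-\alpha|u-s|^2/2}$. Integration gives $\pi_S(s)\ge(\alpha/2\uppi)^{|S|/2}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Take $S$ from Lemma~\ref{lem:cut} with $\theta=1/8$, so that $|S|\le8w\Delta$. Let $s$ be the mode of $\pi_S$. The conditional density $\pi(\cdot\mid z_S=s)$ satisfies \eqref{SLC}, and the mixed derivatives of its potential on non-edges are bounded by the same $J_{ij}$. For any $\epsilon>0$, Proposition~\ref{prop:components} therefore provides a bounded, compactly supported $\nu\in\cC_{\cG-S}$ with
\[
\kl{\nu}{\pi(\cdot\mid z_S=s)}\le4\Delta+\epsilon\,.
\]
The density $\cN(s,\beta^{-1}I)\otimes\nu$ belongs to $\cC_\cG$. By Lemma~\ref{lem:pin}, its divergence from $\pi$ is at most $4\Delta+\epsilon+4w\Delta\log(\beta/\alpha)$.
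\end{proof}

\subsection{Proof for the Gaussian example}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The upper bound is Theorem~\ref{thm:tree}. For the lower bound, let $U$ be a set of pairwise non-adjacent vertices. A clique contains at most one vertex of $U$, so $\mu(\cdot\mid z_{-U})$ is a product measure for every $\mu\in\cC_\cG$. The density $\pi(\cdot\mid z_{-U})$ is Gaussian with precision $\Lambda_{UU}=D+E$, where $D$ is the diagonal part. The chain rule and the Gaussian mean-field solution give
\[
\kl{\mu}{\pi}\ge\tfrac12\bigl(\log\det D-\log\det(D+E)\bigr)\,.
\]
Let $\phi(t)=-\log\det(D+tE)$. Then $\phi'(0)=0$. For $t\in[0,1]$ we have $0\prec D+tE\preceq\beta I$, so $\phi''(t)\ge\|E\|_{\rm F}^2/\beta^2$. Hence
\[
\gap(\cG,\pi)\ge\frac{\|E\|_{\rm F}^2}{4\beta^2}=\frac1{2\beta^2}\sum_{i,j\in U,\ i<j}\Lambda_{ij}^2\,.
\]
Mark the vertices independently with probability $1/2$, and let $U$ consist of the marked vertices without a marked parent. No two vertices of $U$ are adjacent, and each non-adjacent pair lies in $U$ with probability at least $1/16$. Taking expectations completes the proof.
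\end{proof}

\section{Proof from Section~\ref{sec:beyond}}\label{app:beyond}

\begin{proof}[Proof of Theorem~\ref{thm:expander}]
By \citet{MSS15}, for infinitely many $n$ there is a $17$-regular bipartite graph $\cG_n$ with $n$ vertices on each side whose biadjacency matrix $B$ has second singular value at most $2\sqrt{16}=8$. Let $\mathbf 1\in\R^n$ be the all-ones vector, and put
\[
P=\frac{\mathbf 1\mathbf 1^\top}n\,,\qquad M=\frac{B-17P}{16}\,,\qquad\Lambda=\begin{pmatrix}I&-M\\-M^\top&I\end{pmatrix},\qquad\pi=\pi_n=\cN(0,\Lambda^{-1})\,.
\]
The operator norm of $M$ is at most $1/2$, so $\frac12I\preceq\Lambda\preceq\frac32I$. On non-edges, $\Lambda$ equals $17/(16n)$ between the two sides and $0$ within a side. Thus $\cD_\infty\le(17/16)^2\le2$.

Write $Z=(X,Y)$, $F=\mathbf 1^\top X/\sqrt n$, and $F'=\mathbf 1^\top Y/\sqrt n$. Since $M\mathbf 1=M^\top\mathbf 1=0$, both $F$ and $F'$ are standard Gaussian under $\pi$. Suppose that along a subsequence there are $\mu=\mu_n\in\cC_{\cG_n}$ with $\kl{\mu}{\pi}\le K$. Constants in $O(\cdot)$ depend only on $K$. Talagrand's inequality shows that $\mu$ has finite second moments and that $\E_\mu[F^2+F'^2]=O(1)$.

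\emph{Step 1: conditional means.} Because $\mu$ factorizes over the edges, $m_i=\E_\mu[X_i\mid Y]$ has a Borel version that depends only on the $17$ neighbors of $i$. The same is true of the $i$-th coordinate of $r=m-BY/16$. Under $\pi$, the law of $X$ given $Y$ is $\cN(MY,I)$. The chain rule and Talagrand's inequality give $\E_\mu|m-MY|^2\le2K$. Since $|PY|=|F'|$, we obtain
\begin{equation}\label{eq:means}
\E_\mu|r|^2=O(1)\,,\qquad\E_\mu[F\mid Y]=\frac{17}{16}\,F'+\frac1{\sqrt n}\sum_ir_i\,.
\end{equation}

\emph{Step 2: the last term is nearly constant.} Let $\tau=n^{-1/4}$ and $f(Y)=\sum_ir_i1_{\{|r_i|\le\tau\}}$. Then
\[
\E_\mu\Bigl|\sum_ir_i-f\Bigr|\le\tau^{-1}\,\E_\mu|r|^2=O(n^{1/4})\,.
\]
Changing one coordinate of $Y$ changes $f$ by at most $34\tau$. Under $\pi$ we have $Y=M^\top X+\gamma$, with $\gamma\sim\cN(0,I)$ independent of $X$. Put $\varphi(u)=\E f(u+\gamma)$. By the bounded differences inequality, given $X$, the variable $f(Y)-\varphi(M^\top X)$ is sub-Gaussian with variance proxy $O(n\tau^2)$. Also $|\partial_j\varphi(u)|=|\E[\gamma_jf(u+\gamma)]|\le34\tau$, so Gaussian concentration gives a proxy of the same order for $\varphi(M^\top X)-\E_\pi f$. Consequently $\E_\pi\exp(n^{-1/4}|f-\E_\pi f|)=O(1)$.

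The Donsker--Varadhan inequality $\E_\mu g\le\kl{\mu}{\pi}+\log\E_\pi e^g$ now gives $\E_\mu|f-\E_\pi f|=O(n^{1/4})$. So $n^{-1/2}\sum_ir_i$ is within $O(n^{-1/4})$ of a constant in $L^1(\mu)$, and hence within $O(n^{-1/4})$ of its own mean.

\emph{Step 3: a contradiction.} Let $v=\E_\mu|F-\E_\mu F|$ and $v'=\E_\mu|F'-\E_\mu F'|$. Jensen's inequality, \eqref{eq:means}, and Step 2 give
\[
v\ge\tfrac{17}{16}\,v'-O(n^{-1/4})\,.
\]
The same inequality holds with $v$ and $v'$ exchanged. Adding the two yields $v+v'=O(n^{-1/4})$. By Markov's inequality, $F$ lies in an interval of length $O(n^{-1/4})$ with $\mu$-probability at least $1/2$. This event has $\pi$-probability $O(n^{-1/4})$, so data processing forces $\kl{\mu}{\pi}\to\infty$. This contradicts $\kl{\mu}{\pi}\le K$.
\end{proof}

\end{document}
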